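# Dynamic Programming without Eventual Discounting in Concave, Nonexpansive and Countable Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study dynamic programs on Borel spaces with compact action sets and a semicontinuous aggregator that respects monotone limits. Eventual discounting is replaced by order stability: each stationary policy has a bounded value, which lies above the bounded subsolutions and below the bounded supersolutions of its own equation. No bound on these values is imposed across policies. We prove that the optimal value is bounded and is the unique bounded solution of the Bellman equation, and that an optimal policy exists. This holds in three cases: the aggregator is concave; it is nonexpansive in a weighted supremum norm; or it is continuous in the action and choices arise at only countably many states. The first case covers Markov decision processes with bounded state-action-dependent discount factors, which may exceed one. We give applications to risk-sensitive and Epstein–Zin preferences.

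*Keywords:* Dynamic programming, State-action-dependent discounting, Order stability, Uniform boundedness

## 1. INTRODUCTION

Discount factors in economic models often move with the state and with the agent's choices. They may approach or exceed one, so that the Bellman operator is not a contraction. Yeh (2024, Theorem 2.1) recovers the standard optimality results under *eventual discounting*, which requires the expected compound discount factor to fall below one at some horizon, uniformly in the initial state. Unless there are finitely many policies, the requirement is also uniform across policies.

This assumption does two jobs. It gives each policy a well-defined lifetime value, and it keeps the supremum of these values bounded. The first job is needed to state the problem. The general theories that dispense with contraction handle the second by a further hypothesis, such as a fixed point of the Bellman operator or a bound common to all policies.

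This paper shows that the further hypothesis is redundant in three large classes of recursive decision processes. We assume compact action sets, semicontinuity, continuity along monotone sequences of continuation values, and order stability of each policy operator on the bounded functions. We prove that the policy values are then uniformly bounded above if any one of the following holds:

1. the aggregator is concave in the continuation value;
2. it satisfies a weighted Blackwell condition with modulus *one*;
3. it is continuous in the action, and only countably many states offer a choice.

The optimality conclusions of Yeh's theorem follow, although no operator need be a contraction. In exchange, the algorithms converge pointwise. They do so from any initial function that the Bellman operator does not decrease, and in the second case value function iteration needs no such restriction. We do not know whether the theorem remains true without all three alternatives.

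Markov decision processes belong to the first class. For them, once each policy has a bounded value, it is enough that every policy $\sigma$ satisfy

$$\sup_x\,\inf_n\ \mathbb E_x^\sigma\prod_{t=0}^{n-1}\beta_t<1 .$$

Eventual discounting of $\sigma$ is the same inequality with the supremum and infimum exchanged. Here the horizon may depend on the state as well as on the policy.

*Related literature.* Stachurski and Zhang (2021) develop eventual discounting for exogenous discount factors. Bloise et al. (2024) and Peng, Stachurski and Yeh (2026) use spectral conditions on a nonlinear discount operator. The latter paper extends Yeh (2024) to abstract dynamic programs in which one such operator, with spectral radius below one, controls every policy.

The closest results are those without contraction. Order stability is due to Sargent and Stachurski (2025). It suffices for their optimality results when there are finitely many policies, and is otherwise supplemented by hypotheses that supply a fixed point of the Bellman operator. Peng, Stachurski and Yang (2026, Theorems 3.2 and 3.3) treat globally stable policy operators, assuming either such a fixed point or a common order bound together with order completeness. Bertsekas (2017) assumes that the optimal value over regular policies lies in the given function class. Ren and Stachurski (2021) exploit convexity and concavity within a given order interval. Several of these frameworks are more abstract than ours, and we do not claim to contain them. Our contribution is to derive the bound. The passage from the bound to optimality follows their lines.

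Boundedness is also assumed in the theory of transient Markov decision processes; see Pliska (1978) and Feinberg and Huang (2019). James and Collins (2006), who allow nontransient policies, assume that the optimal cost is bounded below. They give a sufficient condition for this that covers countable state spaces. Our proof adapts the gliding hump and Baire category proofs of the uniform boundedness principle. The idea of building one stationary policy by successive modifications goes back to Ornstein (1969).

Section 2 states the main theorem. Section 3 specializes it to Markov decision processes, Section 4 examines necessity, and Section 5 treats recursive preferences. Proofs are in the appendix.

## 2. RECURSIVE DECISION PROCESS WITH ORDER STABILITY

**2.1. Preliminary.** For a Borel space $\mathsf X$, write $mb\mathsf X$, $ub\mathsf X$ and $cb\mathsf X$ for the bounded real functions that are Borel, upper semicontinuous (u.s.c.) and continuous, respectively. The supremum norm is $\|\cdot\|$, and $\sup v:=\sup_x v(x)$. Real numbers are identified with constant functions. Inequalities, the operations $\vee$ and $\wedge$, and limits are pointwise unless stated otherwise.

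**2.2. Recursive Decision Process.** A *recursive decision process* (RDP) $\mathcal R=(\mathsf X,\mathsf A,\Gamma,B)$ consists of

- (i) Borel spaces $\mathsf X$ of states and $\mathsf A$ of actions,
- (ii) a correspondence $\Gamma$ from $\mathsf X$ to $\mathsf A$ with nonempty compact values and Borel graph $\mathsf G$, and
- (iii) an aggregator $B\colon\mathsf G\times mb\mathsf X\to\mathbb R$ that is nondecreasing in its last argument.

The set $\Sigma$ of *policies* consists of the Borel selectors of $\Gamma$. The policy operators and the Bellman operator are

$$T_\sigma v(x):=B(x,\sigma(x),v),\qquad Tv(x):=\sup_{a\in\Gamma(x)}B(x,a,v).$$

We call $\mathcal R$ *regular* if the following condition holds.

**Condition 2.1.**

- (a) $B(\cdot,\cdot,v)$ is bounded and Borel for each $v\in mb\mathsf X$.
- (b) $B(x,a,v_n)\to B(x,a,v)$ whenever $v_n,v\in mb\mathsf X$ and $v_n\uparrow v$ or $v_n\downarrow v$.
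- (c) One of the following holds:
  - (S) $a\mapsto B(x,a,v)$ is u.s.c. for all $x\in\mathsf X$ and $v\in mb\mathsf X$;
  - (W) $\Gamma$ is upper hemicontinuous, and $B(\cdot,\cdot,v)$ is u.s.c. on $\mathsf G$ for all $v\in cb\mathsf X$.

Fix one alternative in (c). Put $\mathcal V:=mb\mathsf X$ under (S) and $\mathcal V:=ub\mathsf X$ under (W). For $v\in mb\mathsf X$, let $\bar v$ be the least element of $\mathcal V$ above $v$. It equals $v$ under (S) and is the u.s.c. envelope of $v$ under (W). A policy $\sigma$ is *$v$-greedy* if $T_\sigma v=Tv$.

**Lemma 2.1.** *If $\mathcal R$ is regular and $v\in\mathcal V$, then $B(x,a,v)$ is u.s.c. in $a$, a $v$-greedy policy exists, and $Tv\in\mathcal V$.*

**2.3. Order Stability.** Call $v\in mb\mathsf X$ a *subsolution* for $\sigma$ if $v\le T_\sigma v$, and a *supersolution* for $\sigma$ if $T_\sigma v\le v$. The operator $T_\sigma$ is *order stable* if it has a fixed point $v_\sigma\in mb\mathsf X$ lying above every subsolution and below every supersolution. This fixed point is then unique. We call $\mathcal R$ order stable if every $T_\sigma$ is.

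The main theorem uses any one of the next three assumptions.

**Assumption 2.1.** $v\mapsto B(x,a,v)$ is concave for every $(x,a)\in\mathsf G$.

**Assumption 2.2.** There is a $w\in mb\mathsf X$ with $\inf w>0$, continuous in case (W), such that

$$B(x,a,v+sw)\le B(x,a,v)+s\,w(x)\qquad((x,a)\in\mathsf G,\ v\in mb\mathsf X,\ s\ge0).$$

**Assumption 2.3.** $\Gamma(x)$ is a singleton for all but countably many $x$, and $a\mapsto B(x,a,v)$ is continuous for all $x\in\mathsf X$ and $v\in mb\mathsf X$.

**Lemma 2.2.** *Let $\mathcal R$ be regular, and let $v_\sigma\in mb\mathsf X$ be a fixed point of $T_\sigma$. Then $T_\sigma$ is order stable if either*

- (a) *$T_\sigma^nv\to v_\sigma$ for all $v\in mb\mathsf X$, or*
- (b) *Assumption 2.2 holds and $T_\sigma$ has no other fixed point in $mb\mathsf X$.*

Under Assumption 2.2, order stability therefore says only that each policy has exactly one bounded value.

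**2.4. Dynamic Programming.** Let $\mathcal R$ be regular and order stable. The *value function* is $v^*:=\sup_{\sigma}v_\sigma$, which a priori may be unbounded or infinite. A policy is *optimal* if $v_\sigma=v^*$.

Fix $m\in\mathbb N\cup\{\infty\}$ and write $T_\sigma^\infty v:=v_\sigma$. Starting from $v_0\in\mathcal V$, consider the iteration

$$\sigma_n\text{ is }v_n\text{-greedy},\qquad v_{n+1}:=\overline{T_{\sigma_n}^m v_n}.\tag{1}$$

This is value function iteration (VFI) for $m=1$, optimistic policy iteration (OPI) for $1<m<\infty$, and Howard policy iteration (HPI) for $m=\infty$. The envelope guarantees that the next greedy policy exists. It changes nothing under (S), for VFI, or when the evaluated function is continuous.

**2.5. Optimality.**

**Theorem 2.1.** *Suppose that $\mathcal R$ is regular and order stable, and that one of Assumptions 2.1, 2.2 and 2.3 holds. Then:*

- (a) *$v^*$ is bounded and belongs to $\mathcal V$. It is continuous if $T$ maps $cb\mathsf X$ into itself.*
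- (b) *$v^*$ is the unique solution of $Tv=v$ in $mb\mathsf X$. Moreover, for $v\in mb\mathsf X$, $v\le Tv$ implies $v\le v^*$, and $Tv\le v$ implies $v^*\le v$.*
- (c) *An optimal policy exists, and a policy is optimal exactly when it is $v^*$-greedy.*
- (d) *Let $v_0\in\mathcal V$ satisfy $v_0\le Tv_0$, as $v_0=\overline{v_\sigma}$ does for every $\sigma$. Then VFI, OPI and HPI satisfy $v_n\uparrow v^*$ and $v_{\sigma_n}\to v^*$. Both limits are uniform if $\|T_\sigma^nv_0-v^*\|\to0$ for some optimal $\sigma$.*
- (e) *$T^nv\to v^*$ for every $v\in\mathcal V$ with $\sup_n\|T^nv\|<\infty$. Under Assumption 2.2, every $v\in\mathcal V$ has this property.*

**Remark 2.1.** Every model covered by Theorem 2.1 of Yeh (2024) satisfies these hypotheses. His policy operators are eventually contracting, hence order stable, and his regularity condition gives (W).

His Assumptions 2.1 and 2.2 impose $B(x,a,v)-B(x,a,v')\le\int(v-v')\,dk(x,a,\cdot)$ for all $v,v'$. Exchanging $v$ and $v'$ gives equality, so our Condition 2.1(b) and Assumption 2.1 hold.

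His Assumption 2.3 imposes $|B(x,a,v)-B(x,a,v')|\le L|v-v'|(x)$, where $L$ has kernel $\ell$ and spectral radius below one. This gives Condition 2.1(b). Approximating $v$ in $L^1(\ell(x,\cdot))$ by functions in $cb\mathsf X$ gives (S). Our Assumption 2.2 then holds with $w=\sum_{n\ge0}L^n1$.

## 3. MARKOV DECISION PROCESS WITH STATEWISE DISCOUNTING

**3.1. Markov Decision Process.** A *Markov decision process* (MDP) $\mathcal M$ is an RDP with

$$B(x,a,v)=r(x,a)+\int v(x')\,k(x,a,dx'),$$

where $r$ is bounded and Borel, and $k$ is a nonnegative Borel kernel with $\sup_{\mathsf G}k(x,a,\mathsf X)<\infty$. Conditions 2.1(a), (b) and Assumption 2.1 hold automatically.

Write $T_\sigma v=r_\sigma+L_\sigma v$. The leading case is $k(x,a,dx')=\beta(x,a,x')P(x,a,dx')$, with $P$ stochastic and $\beta\ge0$ bounded. Then $L_\sigma^n1(x)=\mathbb E_x^\sigma\prod_{t<n}\beta_t$, where $\beta_t:=\beta(X_t,\sigma(X_t),X_{t+1})$.

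**3.2. Optimality.**

**Assumption 3.1.** For each $\sigma\in\Sigma$,

- (i) the equation $v=r_\sigma+L_\sigma v$ has a solution in $mb\mathsf X$, and
- (ii) $\sup_x\inf_{n\ge1}L_\sigma^n1(x)<1$.

**Theorem 3.1.** *If $\mathcal M$ is regular and Assumption 3.1 holds, then $\mathcal M$ is order stable and all conclusions of Theorem 2.1 hold.*

**Example 3.1** (Declining discount rates). Let the state contain a counter $t\in\mathbb N$ that rises by one each period. Suppose that $\beta\le t/(t+1)$ and $|r|\le1/t$. Then $L_\sigma^n1\le t/(t+n)$ and

$$\sum_{n\ge0}L_\sigma^n|r_\sigma|\le\sum_{n\ge0}\frac{t}{(t+n)^2}\le2,$$

so Assumption 3.1 holds.

If $\beta=t/(t+1)$ and $r=1/t$, then $\|L_\sigma^n1\|=1$ for all $n$, so no policy is eventually discounting. Also $v^*-T^n0\ge t/(t+n)$. Thus VFI is not uniformly convergent, and it is not geometric at any state. The contraction statements in Yeh's theorem cannot be retained at our level of generality. $\square$

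**3.3. Unbounded Rewards.** Let $\kappa\ge1$ be Borel, and suppose that $|r(x,a)|$ and $\int\kappa\,dk(x,a,\cdot)$ are bounded by a constant multiple of $\kappa(x)$. The reward $r(x,a)/\kappa(x)$ and the kernel $\kappa(x')k(x,a,dx')/\kappa(x)$ define an MDP in our sense. If it is regular, Theorem 3.1 applies to it whenever, for each $\sigma$, the original policy equation has a Borel solution $v$ with $v/\kappa$ bounded, and $\liminf_nL_\sigma^n\kappa=0$. The conclusions then hold in the class of functions $v$ with $v/\kappa$ bounded.

## 4. NECESSITY OF ORDER STABILITY

For MDPs in which each policy has a bounded value, order stability is exactly what Theorem 2.1(b) requires.

**Proposition 4.1.** *Let $\mathcal M$ be regular and satisfy Assumption 3.1(i). The following are equivalent.*

- (a) *For each $\sigma$, the only $h\in mb\mathsf X$ with $0\le h\le L_\sigma h$ is $h=0$.*
- (b) *$\mathcal M$ is order stable.*
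- (c) *The set $\{v\in mb\mathsf X:v\le Tv\}$ has a greatest element.*

Three examples mark the limits of the theorem.

**Example 4.1** (Compactness). Take one state, $\Gamma=(0,1)$ and $B(a,v)=1+av$. Every $T_\sigma$ is a contraction, but $v^*=\infty$. $\square$

**Example 4.2** (Uniqueness alone). Take one state and two actions, with $B(1,v)=1+v/2$ and $B(2,v)=2v-1$. Assumptions 2.1 and 2.3 hold, and each policy has a unique value. Yet $Tv>v$ for every $v$. $\square$

**Example 4.3** (Finite but unbounded values). Let $\mathsf X=\mathbb Z$. At $x\ge1$ the reward is zero, and the agent moves either to $x+1$ with discount factor $1/2$ or to $-4^x$ with discount factor one. At $x<0$ she receives one and moves to $x+1$ without discounting. At $0$ the reward and the discount factor are zero.

Every policy has finite lifetime value and satisfies $L_\sigma^n1\to0$. From state $1$, however, leaving the positive integers at $x$ yields $2^{x+1}$. Hence $v^*(1)=\infty$. $\square$

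## 5. APPLICATIONS

In this section, $\Gamma$ is upper hemicontinuous, $r$ and $\beta\ge0$ are bounded and continuous on $\mathsf G$, and $P$ is a weakly continuous stochastic kernel. For $\gamma\ne0$, put

$$M_\gamma(x,a,v):=\frac1\gamma\ln\int e^{\gamma v(x')}P(x,a,dx').$$

Both models below are regular, with alternative (W).

**5.1. Risk-Sensitive Preferences.** Let $B=r+\beta M_{-\theta}$ with $\theta>0$. By Hölder's inequality, $B$ is concave in $v$. Theorem 2.1 therefore applies as soon as each policy operator is order stable, even if $\beta$ exceeds one in some states. If $\beta\le1$, then Assumption 2.2 holds with $w=1$, and it is enough that each policy have a unique bounded value. The primitives need not be monotone in the state.

**5.2. Epstein–Zin Preferences.** Let $\alpha>0$, $\gamma\ne0$ and $\inf r>0$. With $v=\ln U$, the recursion $U=\{r+\beta(\mathbb E\,U'^{\gamma})^{\alpha/\gamma}\}^{1/\alpha}$ has aggregator

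$$B=\frac1\alpha\ln\left(r+\beta e^{\alpha M_\gamma}\right).\tag{2}$$

**Corollary 5.1.** *For the aggregator (2), the Bellman equation has a solution in $mb\mathsf X$ if and only if every $T_\sigma$ has a fixed point in $mb\mathsf X$. In that case all conclusions of Theorem 2.1 hold, and VFI converges geometrically in norm from every $v\in\mathcal V$.*

The state space need not be compact, and no irreducibility is required.

## APPENDIX A. APPENDIX

We quote one selection theorem. Its first statement follows from Corollary 1 of Brown and Purves (1973). Its second is Lemma 17.30 of Aliprantis and Border (2006).

**Theorem A.1.** *Let $\Gamma$ have nonempty compact values and Borel graph $\mathsf G$. If $\phi\colon\mathsf G\to\mathbb R$ is Borel and u.s.c. in $a$, then some $\sigma\in\Sigma$ satisfies $\phi(x,\sigma(x))=\max_a\phi(x,a)$ for all $x$. If $\Gamma$ is upper hemicontinuous and $\phi$ is u.s.c. on $\mathsf G$, this maximum is u.s.c. in $x$.*

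Two elementary facts are used throughout. Pasting countably many policies along a Borel partition gives a policy. Also, $T_\sigma v_n\to T_\sigma v$ whenever $v_n\to v$ boundedly, as one sees by applying Condition 2.1(b) to $\inf_{i\ge n}v_i$ and $\sup_{i\ge n}v_i$.

### A.1. Proofs in Section 2.

*Proof of Lemma 2.1.* Under (W), each $v\in ub\mathsf X$ is the limit of a decreasing sequence in $cb\mathsf X$. Condition 2.1(b) then makes $B(\cdot,\cdot,v)$ u.s.c. on $\mathsf G$. In both cases the claims follow from Theorem A.1. $\square$

*Proof of Lemma 2.2.* Under (a), $v\le T_\sigma v$ gives $v\le T_\sigma^nv\to v_\sigma$. Supersolutions are handled in the same way.

Under (b), for $s\ge0$, the function $v_\sigma+sw$ is a supersolution and $v_\sigma-sw$ is a subsolution. Their orbits are monotone and bounded. They converge to fixed points by Condition 2.1(b), and hence to $v_\sigma$. Every $v\in mb\mathsf X$ lies between two such functions, so (a) holds. $\square$

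For the rest of Section A.1, $\mathcal R$ is regular and order stable. The first two lemmas are standard.

**Lemma A.1.**

- (a) *Let $\phi_m\colon\mathsf G\to\mathbb R$ be Borel, u.s.c. in $a$, and nonincreasing in $m$. If $g\colon\mathsf X\to[-\infty,\infty)$ satisfies $g(x)\le\max_a\phi_m(x,a)$ for all $x,m$, then some $\sigma\in\Sigma$ satisfies $g(x)\le\phi_m(x,\sigma(x))$ for all $x,m$.*
- (b) *If $g_m\in\mathcal V$, $g_m\downarrow g\in mb\mathsf X$ and $g\le Tg_m$ for all $m$, then $g\le v_\sigma$ for some $\sigma$.*

*Proof of Lemma A.1.* Let $\phi=\inf_m\phi_m$, and let $\sigma$ maximize $e^\phi$ as in Theorem A.1. For each $x$, the sets $\{a\in\Gamma(x):\phi_m(x,a)\ge g(x)\}$ are nonempty, compact and decreasing. They have a common point, so $\phi(x,\sigma(x))\ge g(x)$. This proves (a).

For (b), take $\phi_m=B(\cdot,\cdot,g_m)$. Then $g\le T_\sigma g_m\to T_\sigma g$, and order stability applies. $\square$

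**Lemma A.2** (Comparison). *Let $z\in mb\mathsf X$ and $D\subset\mathsf X$. If $T_\sigma z\le z$ on $D$ and $v_\sigma\le z$ off $D$, then $v_\sigma\le z$.*

*Proof of Lemma A.2.* The function $T_\sigma(z\wedge v_\sigma)$ is at most $v_\sigma$ everywhere and at most $z$ on $D$. Hence $z\wedge v_\sigma$ is a supersolution, and so it lies above $v_\sigma$. $\square$

A sequence of Borel sets $(D_j)$ is *vanishing* if each state belongs to only finitely many of them. Let $b\in mb\mathsf X$, $c\ge\sup b$, $\sigma\in\Sigma$, and let $D$ be Borel. A *barrier* for $(b,c,\sigma,D)$ is a function $y\in mb\mathsf X$ such that

$$b\le y\le c,\qquad y=b\ \text{ off }D,\qquad T_\sigma y\le y\ \text{ on }D.$$

The next lemma is the central step.

**Lemma A.3** (Barriers). *Let $b_0$ be a subsolution for some policy. There exist $b\in mb\mathsf X$ with $b\ge b_0$, and $c\ge\sup b$, with the following property. For every sequence $(\sigma_j)$ in $\Sigma$ and every vanishing sequence $(D_j)$, a barrier for $(b,c,\sigma_j,D_j)$ exists for all large $j$.*

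*Proof of Lemma A.3.* *Step 1: a missing barrier yields a higher subsolution.* Suppose that $b\le T_\tau b$, that $c\ge\sup b$, and that $(b,c,\sigma,D)$ has no barrier. We find $b'\in mb\mathsf X$ and $\tau'\in\Sigma$ with

$$b\le b'\le T_{\tau'}b',\qquad\sup b'>c,\qquad\tau'=\tau\ \text{ off }D.\tag{3}$$

Define $Sy:=b\vee((c+1)\wedge T_\sigma y)$ on $D$ and $Sy:=b$ off $D$. The iterates $S^nb$ increase to a fixed point $b'$ of $S$. If $b'\le c$, then $T_\sigma b'\le b'$ on $D$, so $b'$ is a barrier. Hence $\sup b'>c$.

Let $\tau'=\sigma$ on $\{b'>b\}\subset D$, and $\tau'=\tau$ elsewhere. On $\{b'>b\}$ we have $b'\le T_\sigma b'$. Elsewhere $b'=b\le T_\tau b\le T_\tau b'$. This proves (3).

*Step 2: a high value survives small changes of policy.* Suppose that $\tau\in\Sigma$, $i\in\mathbb N$ and $\sup v_\tau>i$. We construct a real function $F$ on the Borel sets such that

- (F1) $F(\emptyset)>i-1$;
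- (F2) $F(E_n)\to F(E)$ whenever $\mathbb 1_{E_n}\to\mathbb 1_E$;
- (F3) $\sup v_\pi\ge F(E)$ whenever $\pi=\tau$ off $E$ and $v_\pi\ge-i$.

Define $Q_Ez:=-i$ on $E$ and $Q_Ez:=(-i)\vee(i\wedge T_\tau z)$ off $E$. The iterates $Q_\emptyset^n(-i)$ increase to a fixed point $z$ of $Q_\emptyset$. If $z\le i-1$, then $T_\tau z\le z$, so $v_\tau\le i-1$, which is false. Hence there are $n$ and $x$ for which

$$F(E):=\big(Q_E^n(-i)\big)(x)$$

satisfies (F1). Property (F2) follows by induction over the $n$ iterations, since $T_\tau$ preserves bounded pointwise limits. For $\pi$ as in (F3), we have $Q_Ev_\pi\le v_\pi$, and therefore $Q_E^n(-i)\le v_\pi$. This gives (F3).

*Step 3: pasting.* Suppose that the lemma fails, and let $b_0\le T_{\tau_0}b_0$. For $i\ge1$ we construct functions $b_i$, policies $\tau_i$, Borel sets $E_i$ and set functions $F_i$. The function $F_i$ is given by Step 2 for $(\tau_i,i)$, and

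$$b_{i-1}\le b_i\le T_{\tau_i}b_i,\qquad\tau_i=\tau_{i-1}\ \text{ off }E_i,$$

$$F_k(E_{k+1}\cup\dots\cup E_i)>k-1\qquad(1\le k\le i).\tag{4}$$

Given stage $i-1$, put $c=i\vee\sup b_{i-1}$. Since the lemma fails, there are policies $(\sigma_j)$ and a vanishing sequence $(D_j)$ such that $(b_{i-1},c,\sigma_j,D_j)$ has no barrier for infinitely many $j$. By (F2), we may take such a $j$ so large that $E_i:=D_j$ satisfies (4) for all $k<i$. Step 1 supplies $b_i$ and $\tau_i$. Order stability gives $\sup v_{\tau_i}\ge\sup b_i>i$, so Step 2 supplies $F_i$. For $k=i$, (4) is (F1).

Let $\pi(x)$ be the eventual value of $\tau_i(x)$ if $x$ lies in only finitely many $E_i$, and let $\pi(x)=\tau_0(x)$ otherwise. Then $\pi\in\Sigma$, and $\pi=\tau_k$ off $U_k:=\bigcup_{i>k}E_i$. By (4) and (F2), $F_k(U_k)\ge k-1$. By (F3), $\sup v_\pi\ge k-1$ for every $k\ge\|v_\pi\|$. This is impossible, since $v_\pi$ is bounded. $\square$

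This proof uses only monotonicity, Condition 2.1(a), (b), and order stability. The *reflected* aggregator $-B(x,a,-v)$ has the same properties, so the lemma also holds with all inequalities reversed.

Under Assumption 2.1, concavity gives

$$T_\sigma\big(y+\lambda(y-y')\big)\le(1+\lambda)T_\sigma y-\lambda T_\sigma y'\qquad(y,y'\in mb\mathsf X,\ \lambda\ge0).\tag{5}$$

**Lemma A.4.** *Let Assumption 2.1 hold, and let $(\sigma_j)$ be a sequence of policies. There are a subsolution $u$ for some policy and a supersolution $l\le u$ for some policy such that $v_{\sigma_j}\le u$ on $\{l=u\}$ for all $j$.*

*Proof of Lemma A.4.* Fix $\pi\in\Sigma$, and put $u_0=v_\pi$ and $\tau_0=\pi$. Define $(u_{n+1},\tau_{n+1})$ as follows. If $u_n(x)=v_\pi(x)$ and $T_{\sigma_j}u_n(x)>v_\pi(x)$ for some $j$, take the least such $j$ and set

$$\tau_{n+1}(x)=\sigma_j(x),\qquad u_{n+1}(x)=T_{\sigma_j}u_n(x)\wedge(v_\pi(x)+1).$$

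At all other states, keep the values of $u_n$ and $\tau_n$.

By induction, $u_n\le u_{n+1}$ and $u_n\le T_{\tau_n}u_n$. Each state is changed at most once. The limits $u$ and $\tau$ therefore exist and satisfy $v_\pi\le u\le T_\tau u$. A state with $u(x)=v_\pi(x)$ is never changed, so Condition 2.1(b) gives

$$T_{\sigma_j}u\le v_\pi\ \text{ on }\{u=v_\pi\},\quad\text{for all }j.$$

This construction does not use concavity. Applied to the reflected aggregator, it gives a supersolution $l\le v_\pi$ for some policy, with $T_{\sigma_j}l\ge v_\pi$ on $\{l=v_\pi\}$ for all $j$.

On $Z:=\{l=u\}$ we have $l=v_\pi=u$. Hence (5) yields $T_{\sigma_j}(u+n(u-l))\le v_\pi$ on $Z$ for all $n$. Fix $j$, and let $z=v_\pi$ on $Z$ and $z=v_{\sigma_j}$ off $Z$. Since $z\wedge(u+n(u-l))\uparrow z$, we obtain $T_{\sigma_j}z\le z$ on $Z$. Lemma A.2 gives $v_{\sigma_j}\le z$, which proves the claim. $\square$

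The next lemma, which uses compactness of the action sets, shows that large values cannot keep pace with their suprema at a fixed state.

**Lemma A.5.** *Let $v_j:=v_{\sigma_j}$ satisfy $N_j:=\sup v_j\ge j$ for all $j\in\mathbb N$.*

- (a) *Under Assumption 2.1, $\limsup_jv_j/N_j\le0$.*
- (b) *Under Assumption 2.2 with $w=1$, $v_j-N_j\to-\infty$.*

*Proof of Lemma A.5.* (a) Let $C=\sup_{\mathsf G}|B(\cdot,\cdot,0)|$. For each $f\in mb\mathsf X$, the map $s\mapsto B(x,a,sf)+C$ is concave and nonnegative at zero. Hence

$$s\mapsto[B(x,a,sf)+C]/s\quad\text{is nonincreasing on }(0,\infty).\tag{6}$$

Put

$$h_m:=\overline{\sup_{j\ge m}(v_j\vee0)/N_j},\qquad\phi_m:=[B(\cdot,\cdot,mh_m)+C]/m.$$

Then $0\le h_m\le1$, and $h_m$ decreases to some $h$. The functions $\phi_m$ are nonnegative, and by (6) they are nonincreasing in $m$. For $j\ge m$,

$$\frac{v_j}{N_j}\le\frac{T_{\sigma_j}(N_jh_m)+C}{N_j}\le\frac{T(mh_m)+C}{m}.$$

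The right side is nonnegative and lies in $\mathcal V$, so it dominates $h_m$, and hence $h$.

By Lemma A.1(a) and (6), some $\sigma$ satisfies $sh\le T_\sigma(sh_m)+C$ whenever $0<s\le m$. Letting $m\to\infty$ gives $T_\sigma(sh)\ge sh-C$ for all $s>0$. For $s\ge1$, concavity now gives

$$T_\sigma\big((1-s^{-1})v_\sigma+h\big)\ge(1-s^{-1})v_\sigma+h-C/s.$$

Letting $s\to\infty$ shows that $v_\sigma+h$ is a subsolution for $\sigma$. Thus $h=0$, which proves (a).

(b) Put

$$g_m:=\overline{\sup_{j\ge m}(v_j-N_j)},\qquad\phi_m:=B(\cdot,\cdot,g_m+m)-m.$$

Each $g_m$ is bounded, and $g_m\downarrow g$ for some $g\colon\mathsf X\to[-\infty,0]$. By Assumption 2.2, $\phi_m$ is nonincreasing in $m$. The same assumption gives, for $j\ge m$,

$$v_j-N_j+m\le T_{\sigma_j}(v_j-N_j+m)\le T(g_m+m).$$

The right side lies in $\mathcal V$, so $g\le g_m\le T(g_m+m)-m$.

Take $\sigma$ from Lemma A.1(a). For real $s\le m$,

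$$g+s\le T_\sigma(g_m+m)-(m-s)\le T_\sigma(g_m+s)\le T_\sigma\big(v_\sigma\vee(g_m+s)\big).$$

Letting $m\to\infty$ shows that the bounded function $v_\sigma\vee(g+s)$ is a subsolution for $\sigma$. Hence $g+s\le v_\sigma$ for every $s$, and $g\equiv-\infty$. $\square$

**Proposition A.1** (Uniform boundedness). *Under any one of Assumptions 2.1, 2.2 and 2.3, $\sup_\sigma\sup v_\sigma<\infty$.*

*Proof of Proposition A.1.* Under Assumption 2.2 we may take $w=1$, by passing to the aggregator $B(x,a,wv)/w(x)$. Suppose that the claim fails, and choose $\sigma_j$, $v_j$ and $N_j$ as in Lemma A.5.

*Case 1: Assumption 2.1.* Take $l\le u$ from Lemma A.4. Apply Lemma A.3 to $u$ to obtain $b\ge u$, and apply its reflection to $l$ to obtain $b'\le l$. Enlarging the constants, we may use one $c>0$ for both. Put

$$\lambda_j:=\frac{N_j}{4c},\qquad D_j:=\{v_j>b+\lambda_j(b-b')\}.$$

The sequence $(D_j)$ is vanishing. Indeed, if $b(x)=b'(x)$, then $l(x)=u(x)$, so $v_j(x)\le b(x)$ for all $j$. If $b(x)>b'(x)$, then $x\notin D_j$ for large $j$ by Lemma A.5(a).

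For large $j$ there are therefore functions $y\le c$ and $y'\ge-c$ in $mb\mathsf X$ such that

$$y=b,\quad y'=b'\ \text{ off }D_j,\qquad T_{\sigma_j}y\le y,\quad T_{\sigma_j}y'\ge y'\ \text{ on }D_j.$$

Let $z=y+\lambda_j(y-y')$. By (5), $T_{\sigma_j}z\le z$ on $D_j$. By the definition of $D_j$, $v_j\le z$ off $D_j$. Lemma A.2 gives

$$N_j\le\sup z\le c+2c\lambda_j=c+N_j/2,$$

contradicting $N_j\to\infty$.

*Case 2: Assumption 2.2.* Apply Lemma A.3 to any policy value, obtaining $b$ and $c$. Put $s_j=N_j-c-1$ and $D_j=\{v_j>b+s_j\}$. By Lemma A.5(b), $(D_j)$ is vanishing.

For large $j$, we have $s_j\ge0$ and a barrier $y$ for $(b,c,\sigma_j,D_j)$. By Assumption 2.2, $z=y+s_j$ satisfies $T_{\sigma_j}z\le z$ on $D_j$. Also $v_j\le z$ off $D_j$. Lemma A.2 gives $N_j\le c+s_j=N_j-1$, a contradiction.

*Case 3: Assumption 2.3.* Under pointwise convergence, $\Sigma$ is a countable product of compact metric spaces, so it is compact and metrizable. Passing to a subsequence, let $\sigma_j\to\sigma$.

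If $\tau_j\to\tau$ and $(y_j)$ is norm bounded in $mb\mathsf X$, then

$$T_\tau(\liminf y_j)\le\liminf T_{\tau_j}y_j\le\limsup T_{\tau_j}y_j\le T_\tau(\limsup y_j).\tag{7}$$

To see this, bound $y_j$ between $\inf_{i\ge m}y_i$ and $\sup_{i\ge m}y_i$, use continuity in the action, and let $m\to\infty$.

The set $\Sigma_c:=\{\tau:\|v_\tau\|\le c\}$ is closed. Indeed, if $\tau_j\in\Sigma_c$ and $\tau_j\to\tau$, then (7) and order stability give $\limsup v_{\tau_j}\le v_\tau\le\liminf v_{\tau_j}$.

Let $\Pi$ be the set of policies $\tau$ for which some $b\in mb\mathsf X$ satisfies

$$v_\sigma\le b\le T_\tau b,\qquad\tau=\sigma\ \text{ on }\{b=v_\sigma\}.\tag{8}$$

It contains $\sigma$. We show that $\Pi\setminus\Sigma_c$ is dense in $\Pi$ for every integer $c\ge\|v_\sigma\|$.

Iteration from $v_\sigma$ gives a solution $y_j\in mb\mathsf X$ of

$$y_j=v_\sigma\vee\big((c+1)\wedge T_{\sigma_j}y_j\big).$$

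If $y_j\le c$, then $y_j$ is a supersolution for $\sigma_j$, so $N_j\le c$. Hence $\sup y_j>c$ for large $j$. By (7), $y:=\limsup y_j\ge v_\sigma$ satisfies $y\le v_\sigma\vee T_\sigma y=T_\sigma y$. Order stability gives $y\le v_\sigma$, so $y_j\to v_\sigma$.

Now let $(\tau,b)$ satisfy (8). Put $\tau_j=\sigma_j$ on $\{y_j>b\}$ and $\tau_j=\tau$ elsewhere. On $\{y_j>b\}$ we have $y_j\le T_{\sigma_j}y_j$, so $(\tau_j,b\vee y_j)$ satisfies (8). In particular $v_{\tau_j}\ge y_j$, and $\tau_j\in\Pi\setminus\Sigma_c$ for large $j$.

If $b(x)>v_\sigma(x)$, then $\tau_j(x)=\tau(x)$ eventually. If $b(x)=v_\sigma(x)$, then $\tau_j(x)\in\{\sigma_j(x),\sigma(x)\}$, so $\tau_j(x)\to\sigma(x)=\tau(x)$. Thus $\tau_j\to\tau$, which proves density.

The closure of $\Pi$ is therefore a nonempty compact metric space covered by countably many closed nowhere dense sets, namely its intersections with the $\Sigma_c$. This contradicts Baire's theorem. $\square$

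*Proof of Theorem 2.1.* By Proposition A.1, there is a constant $c\ge v^*$. Put $u_0=c$ and $u_{n+1}=c\wedge Tu_n$. These functions lie in $\mathcal V$, decrease, and dominate every $v_\sigma$. Their limit $u\in\mathcal V$ satisfies $v^*\le u\le Tu_n$ for all $n$. Lemma A.1(b) gives a policy $\sigma$ with $u\le v_\sigma$. Hence $v^*=v_\sigma=u\in\mathcal V$, an optimal policy exists, and $v^*\le Tv^*$.

(b) Let $v\in mb\mathsf X$. If $v\le Tv$, then $v\le T\bar v\in\mathcal V$, so $\bar v\le T\bar v$. Thus $\bar v$ is a subsolution for a $\bar v$-greedy policy, and $v\le v^*$. If $Tv\le v$, then $v$ is a supersolution for every policy, and $v^*\le v$. Applying the first implication to $v=Tv^*$ gives $Tv^*=v^*$. The two implications together give uniqueness.

(c) By (b), $\sigma$ is $v^*$-greedy exactly when $T_\sigma v^*=v^*$. This is equivalent to $v_\sigma=v^*$.

(a) Only continuity remains. Suppose that $T$ preserves $cb\mathsf X$. Let $f_n\in cb\mathsf X$ decrease to the u.s.c. envelope $f$ of $v^*$. Each $Tf_n$ is continuous and dominates $v^*$, so $f\le Tf_n$. Lemma A.1(b) gives $f\le v^*$.

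Likewise, let $g_n\in cb\mathsf X$ increase to the lower semicontinuous envelope $g$ of $v^*$. Then $Tg_n\le g$, so $T_\sigma g\le g$ for all $\sigma$, and $v^*\le g$. The two envelopes coincide, so $v^*$ is continuous.

(d) The argument in (b) shows that $v\le Tv$ implies $\bar v\le T\bar v$. In particular, $\overline{v_\sigma}$ is an admissible starting point.

Suppose that $v_n\le Tv_n$, and put $y=T_{\sigma_n}^mv_n$. Monotonicity, together with order stability when $m=\infty$, gives $Tv_n\le y\le T_{\sigma_n}y\le Ty$. Therefore $v_n\le Tv_n\le v_{n+1}\le Tv_{n+1}$.

By (b), $v_n$ increases to some $v_\infty\le v^*$. Passing to the limit in $T_\sigma v_n\le v_{n+1}$ shows that $v_\infty$ is a supersolution for every $\sigma$. Hence $v_\infty=v^*$. The remaining claims follow from $T_\sigma^nv_0\le v_n\le v_{\sigma_n}\le v^*$.

(e) Let the orbit of $v$ be norm bounded. The functions $g_m:=\overline{\sup_{n\ge m}T^nv}$ decrease and satisfy $g_{m+1}\le Tg_m$. By Lemma A.1(b), $\limsup T^nv\le v^*$.

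Also $T_\sigma(\inf_{n\ge m}T^nv)\le\inf_{n>m}T^nv$. Hence $\liminf T^nv$ is a supersolution for every $\sigma$, and it dominates $v^*$.

Finally, under Assumption 2.2, $T$ preserves the bounds $v^*-sw\le v\le v^*+sw$ for each $s\ge0$. Every orbit is then bounded. $\square$

### A.2. Proofs in Sections 3 and 4.

*Proof of Proposition 4.1.* Assume (a), and let $v_\sigma\in mb\mathsf X$ be a fixed point of $T_\sigma$. If $v$ is a subsolution, then $h=(v-v_\sigma)\vee0$ satisfies $0\le h\le L_\sigma h$. Hence $v\le v_\sigma$. Supersolutions are symmetric, so (b) holds.

Theorem 2.1(b) shows that (b) implies (c).

Assume (c), and let $0\le h\le L_\sigma h$. Then $v_\sigma+sh\le T(v_\sigma+sh)$ for all $s\ge0$. These functions have a common bound, so $h=0$. $\square$

*Proof of Theorem 3.1.* If $0\le h\le L_\sigma h$, then $h(x)\le\|h\|\inf_nL_\sigma^n1(x)$ for all $x$. Assumption 3.1(ii) forces $h=0$. Now apply Proposition 4.1 and Theorem 2.1. $\square$

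### A.3. Proofs in Section 5.

*Proof of Corollary 5.1.* We begin with a local contraction estimate of the kind used by Marinacci and Montrucchio (2010). The map $M_\gamma$ is monotone, vanishes at $v=0$, and commutes with the addition of constants. It is therefore nonexpansive in $v$.

The derivative of $t\mapsto\alpha^{-1}\ln(r+\beta e^{\alpha t})$ is $\beta e^{\alpha t}/(r+\beta e^{\alpha t})$. For $|t|\le c$, it lies in $[0,q_c]$ for some $q_c<1$ independent of $(x,a)$. Hence Assumption 2.2 holds with $w=1$, and both $T_\sigma$ and $T$ are $q_c$-Lipschitz on the ball of radius $c$. In particular, each $T_\sigma$ has at most one fixed point.

If every $T_\sigma$ has a fixed point, then Lemma 2.2(b) and Theorem 2.1 apply. Each orbit of $T$ is bounded, so the Lipschitz estimate gives geometric convergence to $v^*$.

Conversely, let $Tv=v\in mb\mathsf X$. For each $\sigma$, the sequence $T_\sigma^nv$ decreases and is bounded below by $\alpha^{-1}\ln\inf r$. Its limit is a fixed point of $T_\sigma$ by Condition 2.1(b). $\square$
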